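# Storage needed for one-pass selection of normal kernel bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bandwidth selectors are usually computed from counts on a mesh whose size grows as a power of the sample size $n$. We ask how much storage the selection problem itself requires. The setting is density estimation with the normal kernel in a fixed dimension $d$. The sample is read once, and a selector is judged by its mean integrated squared error efficiency, in the worst case over uniformly bounded densities on a cube. For a single bandwidth, the efficiency can tend to one if and only if the number of stored bits grows faster than $(\log n)^2$. The least storage giving efficiency $1-\alpha$ has exact order $(\log n)^2\log(1/\alpha)+\alpha^{-2}\log n$, for small $\alpha$ down to a constant multiple of $n^{-d/(2d+8)}$. With one bandwidth per coordinate the threshold becomes $(\log n)^{d+1}$. For a full bandwidth matrix and $d\ge2$, the efficiency tends to zero when the storage is below a fixed power of $n$. The upper bounds come from folding the mesh into a few randomly signed counters. The lower bounds hold for every one-pass algorithm.

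*Keywords:* Bandwidth matrix; Binning; Cross-validation; Data stream; Fisher information; Minimax efficiency

## 1. Introduction

### 1.1. Motivation

The standard way to compute a data-driven bandwidth is to read the sample into counts on a mesh, and to evaluate a criterion such as least-squares cross-validation from the counts. González-Manteiga, Sánchez-Sellero and Wand (1996) measured the error of this step and tabulated the least grid size that gives a prescribed accuracy. They warned that an adequate multivariate mesh may not fit in memory. The difficulty grows with the sample. Even for twice differentiable densities the mesh must resolve a bandwidth of order $n^{-1/(d+4)}$, which takes about $n^{d/(d+4)}$ grid points.

Does this cost belong to binning, or to bandwidth selection itself? To find out, we allow every algorithm that reads the data once and carries $B$ bits from one observation to the next. We ask that it select an asymptotically efficient bandwidth for the normal kernel, uniformly over densities on a cube with a given upper bound. The answer depends on the smoothing parametrisation.

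- For a single bandwidth this is possible exactly when $B/(\log n)^2\to\infty$, in every dimension. We also find the exact order of the storage needed for a given small loss of efficiency.
- For one bandwidth per coordinate it is possible exactly when $B/(\log n)^{d+1}\to\infty$.
- For a full bandwidth matrix with $d\ge2$ it requires a power of $n$.

Thus the mesh is exponentially wasteful in the first two cases, while polynomial storage is unavoidable in the third.

Binned computation is studied by Silverman (1982), Wand (1994) and Hall and Wand (1996). With the whole sample available, Stone (1984) proved that cross-validation is asymptotically optimal under boundedness conditions alone, and Hall and Marron (1991) gave lower bounds for bandwidth selection. The three parametrisations are compared by Wand and Jones (1993). Coleman and Shrivastava (2020) and Zhang (2026) use small summaries to approximate statistics built from a given kernel. Diakonikolas et al. (2019) and Canonne and Yang (2023) study tests for discrete distributions under a memory limit, and Wu et al. (2026) study estimation of a normal mean. We know of no earlier bounds of the above kind for bandwidth selection.

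Several of our tools have earlier sources. The signed counter is due to Alon et al. (1999). Our elimination schemes adapt those of Feige et al. (1994) and Even-Dar et al. (2006). In the lower bounds, accumulating information one observation at a time follows Diakonikolas et al. (2019), bounding the Fisher information of a message follows Barnes et al. (2020), and hiding a signal in one of many places follows Shamir (2014). The idea of gaining a logarithm by charging the memory at every time lag comes from Braverman et al. (2020) and Braverman and Zamir (2025).

The theorems are stated in Section 2. Section 3 describes the counters and derives the minimum storage, and Section 4 concludes. Proofs are in the appendices.

### 1.2. Notation

We write $\|\cdot\|$ for the $L_2$ norm of a function, the Euclidean norm of a vector and the operator norm of a matrix. The Fourier transform of $u$ is $u^\wedge$, and $\mu_u$ is the measure with density $(2\pi)^{-d}|u^\wedge(\omega)|^2$. The centred normal density with covariance matrix $H$ is $\phi_H$. Throughout,
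$$k=n^{d/(d+4)}.$$
Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $d$ and on the class of densities. The symbol $\asymp$ means equality up to such constants, and $n$ is taken sufficiently large.

## 2. Main results

### 2.1. General densities

Let $X_1,\dots,X_n$ be independent with density $f$. The estimator $n^{-1}\sum_i\phi_H(x-X_i)$ has mean integrated squared error
$$R(H)=b(H)+v(H)-n^{-1}\|\phi_H*f\|^2, \tag{2.1}$$
where, with $t=\omega^TH\omega/2$ and $c_d=(4\pi)^{-d/2}$,
$$b(H)=\int(1-e^{-t})^2\,d\mu_f,\qquad v(H)=\frac{c_d}{n(\det H)^{1/2}}.$$
Let $\mathcal H_1$, $\mathcal H_2$ and $\mathcal H_3$ be the classes of matrices $h^2I$, of positive diagonal matrices, and of all positive definite matrices. Write $R^*$ for the infimum of $R$ over the class in use.

A *$B$-bit selector* starts from a fixed state $Y_0$ and forms
$$Y_i=\Phi_i(Y_{i-1},X_i,U_i)\in\{0,1\}^B,\qquad i=1,\dots,n.$$
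It reports a function $\hat H$ of $Y_n$. The $U_i$ are independent randomisations, and the measurable maps $\Phi_i$ may depend on $n$ and on the class of densities. Only the state counts as storage. Our selectors keep in the state all random bits that they reuse. Our lower bounds remain true if every $U_i$ is available at every step.

The *loss* of a selector is $1-R^*/R(\hat H)$, one minus its efficiency. The best guarantee available with $B$ bits is
$$\mathcal E_n(B,\mathcal H,\mathcal F)=\inf_{\hat H}\,\sup_{f\in\mathcal F}E\{1-R^*/R(\hat H)\},$$
where the infimum is over $B$-bit selectors with values in $\mathcal H$.

Fix $A>1$. From now on $\mathcal F$ is the class of all densities that vanish outside $[0,1]^d$ and are bounded by $A$. Put
$$\varepsilon_n(B)=\min\{1,(\log n/B)^{1/2}\}+n^{-d/(2d+8)}.$$

**Theorem 1.** *For all sufficiently large $n$ and every $B\ge1$,*
$$c\left\{e^{-CB/(\log n)^2}+\varepsilon_n(B)\right\}\le\mathcal E_n(B,\mathcal H_1,\mathcal F)\le C\left\{e^{-cB/(\log n)^2}+\varepsilon_n(B)\right\}.$$
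*In particular $\mathcal E_n\to0$ if and only if $B/(\log n)^2\to\infty$. Moreover, $\mathcal E_n\to1$ if $B/(\log n)^2\to0$.*

The exponential term is the price of finding the order of magnitude of the bandwidth among about $\log n$ possibilities. The term $(\log n/B)^{1/2}$ is the price of refining it. The last term remains however large $B$ is. For $d=1$ it is the rate $n^{-1/10}$ familiar from Hall and Marron (1991). It appears unsquared in the loss because $R$ can have two nearly equal local minima.

### 2.2. Twice differentiable densities

Let $\mathcal F'$ consist of those $f\in\mathcal F$ whose Laplacian on $\mathbb R^d$ has $L_2$ norm at most $A'$. The order of the best bandwidth is then known in advance, and the exponential term disappears.

**Theorem 2.** *Suppose that $A'$ exceeds a constant depending only on $d$ and $A$. For all sufficiently large $n$:*

(a) *$\mathcal E_n(B,\mathcal H_1,\mathcal F')\asymp\varepsilon_n(B)$, uniformly in $B\ge1$.*

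(b) *Every $\mathcal H_1$-valued selector that uses only the simple binning counts on a fixed mesh of binwidth $\delta\ge n^{-1/(d+4)}$ has expected loss at least $c$ for some $f\in\mathcal F'$.*

So a small fixed loss needs at least of order $n^{d/(d+4)}$ simple bins, but only of order $\log n$ bits.

### 2.3. Several bandwidths

**Theorem 3.** (a) *$\mathcal E_n(B,\mathcal H_2,\mathcal F)\to0$ if and only if $B/(\log n)^{d+1}\to\infty$. It tends to $1$ if $B/(\log n)^{d+1}\to0$.*

(b) *If $d\ge2$, there is $c>0$ such that $\mathcal E_n(B,\mathcal H_3,\mathcal F)\to1$ whenever $B\le n^c$.*

The three thresholds have one explanation. Each essentially different bandwidth matrix responds to its own band of frequencies, and it takes about $\log n$ bits to watch one band. There are about $\log n$ bands for $\mathcal H_1$ and $(\log n)^d$ for $\mathcal H_2$. For $\mathcal H_3$ there are polynomially many, because a thin kernel can point in polynomially many distinguishable directions.

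## 3. Folded binning and minimum storage

Let $a$ be a real even function, put $L=a*a$, and consider the kernel functional
$$\theta=EL(X_1-X_2)=\|a*f\|^2.$$
Using $N$ observations, give the grid point $g_\ell=\delta\ell$, $\ell\in\mathbb Z^d$, the count
$$c_\ell=\delta^{d/2}\sum_{i=1}^Na(X_i-g_\ell).$$
On a fine mesh, $\sum_\ell c_\ell^2$ is close to $\sum_i\sum_{i'}L(X_i-X_{i'})$. We do not store the counts. Instead we draw four-wise independent symmetric signs $\sigma_\ell$ and keep the single number $S=\sum_\ell\sigma_\ell c_\ell$, which is updated additively as the data arrive. We call $S$ a *counter*. It gives the estimate
$$\tilde\theta=\frac{S^2-N\|a\|^2}{N(N-1)}. \tag{3.1}$$
By Lemma 1 in Appendix A, a counter and its signs occupy $O(\log n)$ bits. For the mean of $m$ independently signed counters, folding causes an error of order $m^{-1/2}(\theta+\|a\|^2/N)$.

This device is useless for the separate terms of the cross-validation criterion, which have the order of $\|f\|^2$ and are typically far larger than $R^*$. The derivative of the criterion has the right size. For $H=h^2I$,
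$$\theta(h):=h\frac{\partial b}{\partial h}=\int w(t)\,d\mu_f,\qquad w(t)=4te^{-t}(1-e^{-t}). \tag{3.2}$$
This is $\|a*f\|^2$ for the Schwartz function with $a^\wedge=w(t)^{1/2}$. Our selector first looks for the finest scale at which $\theta(h)$ is comparable with $v(h)$. From there it rebuilds the risk curve by integration, using one counter at each of $m$ bandwidths. The independent folding errors average out in the integral.

In analogy with the minimum grid size of González-Manteiga et al. (1996), let $B^*(\alpha)$ be the least $B$ for which $\mathcal E_n\le\alpha$. Solving the inequalities in Theorems 1 and 2 for $B$ gives the following.

**Corollary.** *For a single bandwidth, uniformly for $Cn^{-d/(2d+8)}\le\alpha\le c$,*
$$B^*(\alpha)\asymp\begin{cases}(\log n)^2\log(1/\alpha)+\alpha^{-2}\log n&\text{over }\mathcal F,\\ \alpha^{-2}\log n&\text{over }\mathcal F'\text{, with }A'\text{ as in Theorem 2.}\end{cases}$$

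## 4. Conclusions

For a single normal kernel bandwidth, the mesh can be replaced by a number of counters that grows logarithmically with $n$, or not at all for twice differentiable densities. No one-pass method improves on the resulting storage by more than a constant factor. The dimension changes the order of the storage only when the kernel is allowed to change shape, and the change is from polylogarithmic to polynomial when the kernel may rotate.

These are asymptotic worst-case statements. The constants depend on $d$ and have not been optimised, and we make no claim about performance at particular sample sizes. The exact power of $n$ for full matrices, the exact dependence on $\alpha$ for diagonal matrices, and the effect of further passes are not determined here.

## Appendix A. Proof of the upper bounds

### A.1. Preliminaries

Put $\bar R=b+v$. For $f\in\mathcal F$ we have $\|f\|^2\le A$, and $|f^\wedge(\omega)|\ge1/2$ when $\|\omega\|\le1/(2\sqrt d)$. Hence $b(H)\ge c\min(\|H\|,1)^2$. Also $v(H)\ge c_d/(n\|H\|^{d/2})$, so
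$$0\le\bar R-R\le A/n,\qquad R^*\ge ck/n. \tag{A.1}$$
An error of order $1/n$ in the risk therefore adds $O(1/k)$ to the loss.

For $H=h^2I$, index bandwidths by $v$, which decreases in $h$. Put $r(v)=\theta(h)/(vd)$. Then $\bar R'(v)=1-r(v)$, and (3.2) gives three facts.

(i) The function $v^5r(v)$ is nondecreasing. Indeed $w(t)/t^2$ decreases, so $\theta(h)/h^4$ decreases in $h$. Thus $v^{1+4/d}r(v)$ is nondecreasing.

(ii) We have $\theta\le4b\le4A$, because $te^{-t}\le1-e^{-t}$.

(iii) We have $\theta(h)\ge ch^4$ for $h\le1$. So there is $v_0\asymp k/n$, not depending on $f$, such that $r\ge1$ for all bandwidths between that of $v_0$ and $1$. Since $b$ increases in $h$, it follows that $\inf_{v\ge v_0}\bar R\le R^*+C/n$.

Call $\bar v$ a *good starting value* if
$$v_0\le\bar v\le C_1R^*\qquad\text{and}\qquad r\le1\text{ on }[\bar v,\infty),$$
where $C_1$ is a sufficiently large constant. On $\mathcal F'$ we have $\theta(h)\le A'^2h^4$, so a large fixed multiple of $k/n$ is good.

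Now run a counter at $v\ge v_0$ on $N$ observations. Put $\nu=n/N$, $\tilde r=\tilde\theta/(vd)$ and $\hat r=E(\tilde r\mid X)$, where $X$ denotes the data. Here $\|a\|^2\asymp nv$, so Lemma 1 below gives
$$\tilde r\ge-C\nu,\qquad\operatorname{Var}(\tilde r\mid X)\le C(|\hat r|+\nu)^2,\qquad E(\hat r-r)^2\le C(r+\nu)^2/k. \tag{A.2}$$

The loss is at most $1$. We may therefore assume $B\ge C(\log n)^2$ in Theorem 1 and $B\ge C\log n$ in Theorem 2.

### A.2. Finding a starting value over $\mathcal F$

Put $v_j=2^jv_0$, and let $J^*$ be the largest $j$ with $r(v_j)\ge1/32$. By (ii) and (iii) it exists, and $v_{J^*}\le128A$.

If $J\ge J^*$ and $r(v_J)\ge1/64$, then $v_J$ is good. Indeed, (i) gives $r<1$ on $[v_{j-1},v_j]$ for each $j>J^*$. Also (ii) gives $b\ge v_J/256$ for $v\le v_J$, so $\inf\bar R\ge v_J/256$.

Take as candidates all $j\ge0$ with $v_j\le128A$. There are at most $32^{\bar s}$ of them, for an integer $\bar s$ with $32^{\bar s}\asymp\log n$. Let $p\asymp B/(\log n)^2$ be a positive integer, let $C_2$ be a large integer constant, and put $\tau_s=(1+2^{-s})/64$. Stage $s=0,\dots,\bar s-1$ uses the next $\lfloor2^{-s-2}n\rfloor$ observations and proceeds as follows.

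1. For each remaining candidate, run $2^sp$ groups of $16^sC_2$ counters, and take the median of the group means of $\tilde r$.
2. A candidate passes if this median is at least $(\tau_s+\tau_{s+1})/2$.
3. Keep the $32^{\bar s-s-1}$ largest candidates that pass, or all that pass if there are fewer.

Each stage uses at most $32^{\bar s}C_2p$ counters, which fit in $B$ bits for a suitable $p$. Set $\bar v=v_J$ if $J$ survives all stages, and $\bar v=v_0$ if no candidate does.

Put $e_s=2^{-s}/600$. By (A.2) and Chebyshev's inequality, the data satisfy $|\hat r-r|\le e_s(r+1)/2$ at every stage and every initial candidate, except with probability $O\{(\log n)^2/k\}$. Condition on such data.

For large $C_2$, each group mean is within $e_s(r+1)$ of $r$ with probability at least $3/4$. By Hoeffding's inequality the median is too, except with probability $\pi_s=\exp(-2^sp/8)$. Since $\tau_s-\tau_{s+1}=2^{-s}/128$, a candidate with $r\ge\tau_s$ fails with probability at most $\pi_s$. Likewise a candidate with $r<\tau_{s+1}$ passes with probability at most $\pi_s$.

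Suppose that stage $s$ starts with a candidate $j\ge J^*$ having $r(v_j)\ge\tau_s$, as stage $0$ does. By Markov's inequality, except with probability $33\pi_s$, this candidate passes and fewer than $32^{\bar s-s-1}$ candidates with $r<\tau_{s+1}$ pass. The largest passing candidate with $r\ge\tau_{s+1}$ is then kept, and it is at least $j$. By induction, $\bar v$ is good except with probability
$$Ce^{-p/8}+Ck^{-1/2}. \tag{A.3}$$

### A.3. Refinement

Condition on a good $\bar v$ and use the last $\lceil n/2\rceil$ observations, so that $\nu\le2$. Take an integer $m\asymp\min(B/\log n,k)$ such that $m$ counters fit in the storage. Put
$$u_i=i\bar v/m,\qquad i_0=\lceil\max(m^{1/2},mv_0/\bar v)\rceil.$$
For $i_0\le i\le m$, run one counter at $u_i$, giving $\tilde r_i$. Select $u_{\hat\imath}$, where $\hat\imath$ minimises
$$\tilde\Gamma(i)=\frac1m\sum_{l=i+1}^m(\tilde r_l-1).$$
This criterion estimates
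$$\Gamma(i)=\frac{\bar R(u_i)-\bar R(\bar v)}{\bar v}=\frac1{\bar v}\int_{u_i}^{\bar v}(r-1).$$
Since $\bar R'\le1$ everywhere and $\bar R'\ge0$ beyond $\bar v$, (iii) gives
$$\min_i\bar R(u_i)\le R^*+2\bar vm^{-1/2}+C/n. \tag{A.4}$$

By (A.2), $\tilde r_i\ge-C_3$ for a constant $C_3$. Put $\bar r=4^5(C_3+4)$, and let $i_1$ be the least $i\ge i_0$ such that $r\le\bar r$ on $[u_i,\bar v]$. We claim that
$$E\max_{i\ge i_1}|\tilde\Gamma(i)-\Gamma(i)|\le C(m^{-1/2}+k^{-1/2}). \tag{A.5}$$
Given the data, the terms $\tilde r_l-\hat r_l$ are independent and centred, so they contribute $O(m^{-1/2})$ by Doob's inequality. The terms $\hat r_l-r(u_l)$ contribute $O(k^{-1/2})$ by (A.2). Finally, (i) gives $r'(v)\ge-5\bar r/v$ on $[u_{i_1},\bar v]$. The total variation of $r$ there is thus $O(1+\log m)$, and the Riemann sum error is $O\{(1+\log m)/m\}$. This proves (A.5).

It remains to exclude indices below $i_1$ when $i_1>i_0$. In that case $r>\bar r$ somewhere in $[u_{i_1}/2,u_{i_1}]$, so (i) gives $r\ge C_3+4$ on $[u_{i_1},2u_{i_1}]$. As $r(\bar v)\le1$, we have $2i_1<m$. For every $i<i_1$ it follows that $\Gamma(i)>\Gamma(2i_1)$ and
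$$m\{\tilde\Gamma(i)-\tilde\Gamma(2i_1)\}\ge2i_1+\sum_{l=i_1+1}^{2i_1}\{\tilde r_l-r(u_l)\}.$$
The last sum has second moment at most $C(i_1+i_1^2/k)$. Since $i_1\ge m^{1/2}$, we obtain $P(\hat\imath<i_1)\le C(m^{-1/2}+k^{-1})$.

When $\hat\imath\ge i_1$, the excess $\Gamma(\hat\imath)-\min\Gamma$ is at most twice the maximum in (A.5). By (A.4) and $\bar v\le C_1R^*$, the expected loss is at most $C\varepsilon_n(B)$. This is the upper bound in Theorem 2(a). Adding (A.3) gives the upper bound in Theorem 1.

### A.4. Diagonal matrices

Write $H=\operatorname{diag}(h_1^2,\dots,h_d^2)$ and fix $\alpha\in(0,1)$. If some $h_i>n$, then $\phi_H*f\le A/n$, so $b\ge\|f\|^2-2A/n$. If all $h_i\le n$ and some $h_i<n^{-d-1}$, then $v\ge c_dn$. In either case $H=n^2I$ does as well, up to $O(1/n)$.

Otherwise, round each $h_i$ down to a number $n(1+\alpha)^{-l}$ with $l$ an integer. This does not increase $b$, and multiplies $v$ by at most $(1+\alpha)^d$. Allowing repetitions, we obtain a list of $2^{\bar s}\le(C\alpha^{-1}\log n)^d$ matrices on which
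$$\min\bar R\le(1+C\alpha+C/k)R^*.$$

Take two matrices $H,H'$ from the list, with exponents $t,t'$, and put $\Sigma=\bar R(H)+\bar R(H')$. Define
$$2a_\pm^\wedge=(e^{-t/2}+e^{-t'/2})(2-e^{-t}-e^{-t'})\pm(e^{-t'/2}-e^{-t/2}).$$
Then $b(H)-b(H')=\|a_+*f\|^2-\|a_-*f\|^2$. Moreover
$$|a_\pm^\wedge|\le2\min(2-e^{-t}-e^{-t'},\ e^{-t/2}+e^{-t'/2}),$$
so $\|a_\pm*f\|^2+\|a_\pm\|^2/n\le C\Sigma$. By Lemma 1, with $2m$ counters and $n/\nu$ observations we can estimate $\bar R(H)-\bar R(H')$ with root mean squared error at most $C\nu\Sigma(m^{-1/2}+k^{-1/2})$.

Run a knock-out tournament in which each match is decided by the sign of this estimate. Round $s=1,\dots,\bar s$ uses $\lfloor n/(2s^2)\rfloor$ new observations and $m=\lceil s^8/\alpha^2\rceil$. It has $2^{\bar s-s}$ matches, so $C\alpha^{-d-2}(\log n)^{d+1}$ bits suffice throughout.

Let $R_s$ be the least value of $\bar R$ among the survivors of round $s$. Let $e_s$ be the estimation error in the match of round $s$ that involves the current best matrix. Then $1-R_{s-1}/R_s\le2|e_s|/\Sigma$, with $\Sigma$ taken for that match. Therefore
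$$E(1-R_0/R_{\bar s})\le\sum_sE(1-R_{s-1}/R_s)\le C\alpha+C\bar s^3k^{-1/2}.$$
Letting $n\to\infty$ and then $\alpha\to0$ proves sufficiency in Theorem 3(a). $\square$

All the weight functions used above satisfy the conditions of the following lemma.

**Lemma 1.** *Let $f\in\mathcal F$ and $2\le N\le n$. Let $a$ be real and even, with $|a^\wedge|\le C$ and $|a(x)|+\|\nabla a(x)\|\le n^C(1+\|x\|)^{-d-1}$. A counter and its signs can be kept in $O(\log n)$ bits in such a way that $\tilde\theta$ in (3.1) and $\hat\theta=E(\tilde\theta\mid X)$ satisfy*
$$\tilde\theta\ge-\frac{\|a\|^2}{N-1},\qquad\operatorname{Var}(\tilde\theta\mid X)\le2\left(\hat\theta+\frac{\|a\|^2}{N-1}\right)^2,$$
$$E(\hat\theta-\theta)^2\le\frac CN\left(\theta+\frac{\|a\|^2}N\right)+Cn^{-6}.$$

**Proof.** Take $\delta=n^{-C'}$, keep only the grid points with $\|g_\ell\|\le n^{C'}$, and round each weight $\delta^{d/2}a(x-g_\ell)$ to a multiple $W_\ell(x)$ of $n^{-C''}$. For large constants $C'$ and $C''$, comparison of a Riemann sum with its integral gives
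$$\Big|\sum_\ell W_\ell(x)W_\ell(x')-L(x-x')\Big|\le n^{-3},\qquad x,x'\in[0,1]^d.$$
The counter now takes polynomially many values. Four-wise independent signs for polynomially many grid points are generated by a seed of $O(\log n)$ bits (Alon et al., 1999).

The first assertion holds because $S^2\ge0$. Expanding $S^2$ and $S^4$ gives $E(S^2\mid X)=\sum c_\ell^2$ and $\operatorname{Var}(S^2\mid X)\le2(\sum c_\ell^2)^2$, which is the second. It also shows that $\hat\theta$ is within $2n^{-3}$ of the $U$-statistic with kernel $L$. That statistic has mean $\theta$ and variance at most
$$\frac{4A\|L*f\|^2}N+\frac{2A\|L\|^2}{N(N-1)}.$$
Since $a^\wedge$ is bounded, $\|L*f\|^2\le C\theta$ and $\|L\|^2\le C\|a\|^2$. $\square$

## Appendix B. Proof of the lower bounds

Each bound concerns the average loss under a prior that does not depend on the selector. We may therefore condition on all the $U_i$ and assume that the selector is deterministic.

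### B.1. Test densities

Fix an infinitely differentiable density $f_*$, supported in $[0,1]^d$, with $\max f_*<A$ and $f_*\ge1$ on $[1/4,3/4]^d$. Write $b_u$ for the function $b$ with $u$ in place of $f$. Then $b_{f_*}(H)\le C\|H\|^2$.

Put $q=d+4$. Let $\psi$ be the $d$-fold tensor power of a compactly supported, twice continuously differentiable orthonormal wavelet with at least $q$ vanishing moments (Daubechies, 1992). Then $\psi=\partial_1^q\Psi$, where $\psi$ and $\Psi$ are supported in a common cube. Let $\ell$ range over a fixed sublattice of $\mathbb Z^d$ for which the translates of this cube are disjoint.

Let $D$ be upper triangular with positive diagonal and $\|D^{-1}\|\le n^{-1/(d+4)}$. Consider those functions
$$\psi_{D\ell}(x)=(\det D)^{1/2}\psi(Dx-\ell)$$
that are supported in $[1/4,3/4]^d$. There are $K_D\asymp\det D$ of them, and we call their span the *band* $D$. Put $V=\det D/n$, so that $V\ge k/n$.

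For $u\ne0$ in the band, a change of variables gives $b_u(H)=\|u\|^2G_u(DHD^T)$, where
$$G_u(\Sigma)=\int(1-e^{-\omega^T\Sigma\omega/2})^2\,d\mu$$
and $\mu$ is the measure $\mu_{u\circ D^{-1}}$ normalised to have mass one. Plancherel's theorem and the disjointness of supports give, for every unit vector $e$,
$$\int\|\omega\|^4d\mu\le C,\qquad\int\|\omega\|^{-2q}d\mu\le C,\qquad\int(e^T\omega)^2d\mu\ge c.$$
Half of the mass of $\mu$ therefore lies in a fixed annulus. By the Paley–Zygmund inequality, $\mu(|e^T\omega|\ge c)\ge c$. Hence, uniformly in $u$ and $D$,
$$G_u(\Sigma)\le C\|\Sigma\|^2,\qquad G_u(\Sigma)\ge c\ \text{ if }\|\Sigma\|\ge1, \tag{B.1}$$
$$1-G_u(x^2I)\le Cx^{-2q},\qquad G_u(4x^2I)-G_u(x^2I)\ge c(x)>0. \tag{B.2}$$

Also $u=\partial_1^qU$ with $\|U\|=CD_{11}^{-q}\|u\|\le C\|u\|/n$. Integration by parts shows that the cross term between $f_*$ and $u$ in $b_{f_*+u}$ is at most $2\|\partial_1^qf_*\|\,\|U\|$ in absolute value. So for $f=f_*+u\in\mathcal F$ and $\Sigma=DHD^T$,
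$$R(H)=b_{f_*}(H)+\|u\|^2G_u(\Sigma)+c_dV(\det\Sigma)^{-1/2}+O(1/n), \tag{B.3}$$
uniformly in $H$.

The storage limit enters through the next lemma, which is proved in B.4. Put $\gamma=1/(4d+16)$, so that $k=n^{1-16\gamma}$. We write $\mathrm{KL}$ for Kullback–Leibler divergence.

**Lemma 2.** *Let $\psi_1,\dots,\psi_K$, $K\le n$, have zero integrals and satisfy*
$$\Big\|\sum a_\ell\psi_\ell\Big\|^2\le2\|a\|^2\ \text{ for all }a\in\mathbb R^K,\qquad\sum|\psi_\ell|\le n^{(1-3\gamma)/2}.$$
*Suppose that, for each $z\in[-1,1]^K$, the function $f_z=f_0+(\lambda/n)^{1/2}\sum z_\ell\psi_\ell$ is a density which is at least $1/2$ on the supports of the $\psi_\ell$. Let $n^{1-\gamma}\le N\le n$. Run a deterministic $B$-bit recursion from a fixed state over a fixed number, at most $N$, of observations from $f_z$, and let $p_z$ be the law of the final state. Put $\lambda_N=\lambda N/n$ and $m=\min(B/\log n,K)$. Then, ignoring states of probability zero,*

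(a) $\sum_y\|\nabla_zp_z(y)\|^2/p_z(y)\le C\lambda_Nm$;

(b) *$\mathrm{KL}(Ep_Z\,\|\,p_0)\le C\lambda_N^2m$, where $Z$ is uniform on $[-1,1]^K$;*

(c) $\|\nabla_z\log p_z(y)\|\le2\lambda_N^{1/2}\log\{e/p_z(y)\}$.

### B.2. The lower bounds in Theorem 2

We construct a risk curve with two nearly equal minima. Take $D=2^jI$ with $2^j\asymp n^{1/(d+4)}$, the constant being fixed below, and write $h=2^{-j}x$. Choose two subcubes of $[1/4,3/4]^d$ at a positive distance from each other. Let $g$ be a sum, with equal coefficients, of a number of order $k$ of the $\psi_{D\ell}$ in the first subcube, scaled so that $\|g\|^2=V$. Let
$$u=(\lambda/n)^{1/2}\sum z_\ell\psi_{D\ell},\qquad z\in[-1,1]^K,\quad\lambda\le1,$$
where the sum is over the $K\asymp k$ functions in the second subcube.

The derivatives $\partial_1^q\phi_{h^2I}$ are bounded outside any fixed neighbourhood of the origin, uniformly in $h$. So the cross term between $g$ and $u$ in $b$ is also $O(1/n)$. For $f=f_*+\kappa^{1/2}g+u$ with $\kappa$ bounded, (B.3) becomes
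$$R/V=\kappa+F_\kappa(x)+P(x)+O(1/k), \tag{B.4}$$
where $P(x)=\|u\|^2G_u(x^2I)/V$ and
$$F_\kappa(x)=c_dx^{-d}-\kappa\{1-G_g(x^2I)\}+b_{f_*}(h^2I)/V.$$

Using (B.1) and (B.2), choose constants in the following order.

1. Choose $x_0$ with $G_g(x_0^2I)\le1/2$, and put $\kappa_1=2(1+c_dx_0^{-d})$.
2. Choose $x_1\ge x_0$ with $\kappa_1\{1-G_g(x^2I)\}\le c_dx^{-d}/2$ for $x\ge x_1$. Put $\beta=c_d(2x_1)^{-d}/2$.
3. Choose $x_2\ge2x_1$ with $c_dx_2^{-d}\le\beta/4$.
4. Take $2^jn^{-1/(d+4)}$ bounded, but so large that $b_{f_*}/V\le\min(\beta/4,1/2)$ for $x\le x_2$.

For $0\le\kappa\le\kappa_1$, the perturbations of $f_*$ tend uniformly to zero and their Laplacians are bounded in $L_2$. All the densities therefore belong to $\mathcal F'$ if $A'$ is large enough. The choices give
$$F_\kappa\ge0\text{ on }[x_1,\infty),\qquad F_\kappa\ge\beta\text{ on }[x_1,2x_1],\qquad F_\kappa(x_2)\le\beta/2,$$
$$F_0\ge2\beta\text{ on }(0,2x_1],\qquad F_{\kappa_1}(x_0)\le-1/2. \tag{B.5}$$
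Thus the continuous function
$$\Delta(\kappa)=\inf_{x\le x_1}F_\kappa(x)-\inf_{x\ge2x_1}F_\kappa(x)$$
takes every value in $(0,\beta]$.

Set $\lambda=c_0\min(1,m^{-1/2})$, with $m$ as in Lemma 2 and $c_0$ small. Then $\lambda\asymp\varepsilon_n(B)$. The function $P$ is nondecreasing. If $\|z\|^2\ge K/4$, (B.2) gives $P(2x_1)-P(x_1)\ge2\eta$, where $\eta=c\lambda\le\beta/2$. Choose $\kappa$ with $\Delta(\kappa)=\eta$.

When $z=0$, the value of $F_\kappa$ at every $x<2x_1$ exceeds its infimum by at least $\eta$. When $\|z\|^2\ge K/4$,
$$\inf_{x\ge2x_1}(F_\kappa+P)\ge\inf_{x\le x_1}F_\kappa-\eta+P(2x_1)\ge\inf_{x\le x_1}(F_\kappa+P)+\eta.$$
Now $\eta k\to\infty$ and $R^*\le CV$. By (B.4), a selector that falls on the wrong side of $2x_1$ has loss at least $c\eta$ in either case.

Apply Lemma 2(b) with $N=n$ and $f_0=f_*+\kappa^{1/2}g$. For small $c_0$, Pinsker's inequality shows that the laws of $Y_n$ under $z=0$ and under uniform $Z$ are within $1/4$ in total variation. The event $\|Z\|^2<K/4$ has probability $O(1/K)$. The two probabilities of falling on the wrong side therefore sum to at least $1/2$. This proves the lower bound in Theorem 2(a). Since $\mathcal F'\subset\mathcal F$, it also gives the term $\varepsilon_n(B)$ in Theorem 1.

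For Theorem 2(b), take the constant in step 4 so large that a fixed proportion of the $\psi_{D\ell}$ in the first subcube are supported inside single bins. Build $g$ from these. The counts then have the same law under $f_*$ and under $f_*+\kappa_1^{1/2}g$. By (B.5), $x<2x_1$ has loss at least $c$ under the first density, and $x\ge2x_1$ has loss at least $c$ under the second. $\square$

### B.3. The thresholds in Theorems 1 and 3

*The bands.* Let $\mathcal J=\{j:n^{1-12\gamma}\le2^{jd}\le n^{1-8\gamma}\}$, with largest element $j_1$ and smallest element $j_2$. We use $T$ bands, as follows.

- For $\mathcal H_1$, take $D=2^jI$ with $j\in\mathcal J$. Then $T\asymp\log n$.
- For $\mathcal H_2$, take all diagonal $D$ with entries in $\{2^j:j\in\mathcal J\}$. Then $T\asymp(\log n)^d$.
- For $\mathcal H_3$ and $d\ge2$, take $T=\lceil n^{\gamma/d}\rceil$ and, for $s=1/T,2/T,\dots,1$,
$$D_sx=\big(2^{j_1}(x_1+sx_2),\,2^{j_2}x_2,\dots,2^{j_2}x_d\big).$$

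In the first two cases the bands are orthogonal. In the third, take $u$ in band $D_s$ and $u'=\partial_1U'$ in band $D_{s'}$, where $U'$ is the compactly supported antiderivative. Put $\partial^{(s)}=\partial_2-s\partial_1$. Then
$$\|\partial^{(s)}u\|\le C2^{j_2}\|u\|,\qquad\|U'\|\le C2^{-j_1}\|u'\|,\qquad\|\partial^{(s')}U'\|\le C2^{j_2-j_1}\|u'\|.$$
Since $(s'-s)\partial_1=\partial^{(s)}-\partial^{(s')}$, integration by parts gives $|\int uu'|\le CT2^{j_2-j_1}\|u\|\,\|u'\|$ for $s\ne s'$. Moreover $T^22^{j_2-j_1}\to0$.

In all three cases, the functions $\psi_{D\ell}$ of all the bands together thus satisfy the first condition of Lemma 2. They satisfy the second because $\sum|\psi_{D\ell}|\le CTn^{1/2-4\gamma}$.

Fix a large constant $\lambda$. In the rest of this subsection the $o$ and $O$ terms may depend on $\lambda$, but $c$ and $C$ do not. The prior chooses a band $D$ uniformly, then $\zeta$ uniformly in $[-1,1]^{K_D}$, and sets
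$$f=f_*+(\lambda/n)^{1/2}\sum_\ell\zeta_\ell\psi_{D\ell}\in\mathcal F.$$
Except with probability $O(1/k)$ we have $\|\zeta\|^2\ge K_D/4$.

Let $\mathcal G_D$ be the set of $H$ for which all eigenvalues of $DHD^T$ lie in $[\lambda^{-2},1]$. For such $\zeta$, (B.1) and (B.3) give $R(H)\ge c\lambda V$ outside $\mathcal G_D$. The matrix $\lambda^{-2/(d+4)}(D^TD)^{-1}$ belongs to the class in use and has risk at most $C\lambda^{d/(d+4)}V$. So the loss outside $\mathcal G_D$ is at least $1-C\lambda^{-4/(d+4)}$.

If $\mathcal G_D$ and $\mathcal G_{D'}$ meet, then $\|D'D^{-1}\|\le\lambda$ and $\|DD'^{-1}\|\le\lambda$. In each of the three families it follows that any one matrix lies in $O(1)$ of the sets $\mathcal G_D$.

*A reference experiment.* Assume $B\le n^{\gamma/8}$. Divide the sample into blocks of length $N=\lceil n^{1-\gamma}\rceil$, the last possibly shorter. We compare three laws for the sequence of states at the ends of the blocks.

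- Under $P_{D\zeta}$ the data come from the density above.
- Under $Q$ all bands are perturbed, with coefficients $(\lambda/n)^{1/2}Z$. The uniform vector $Z$ is drawn afresh for every block.
- The law $Q_{D\zeta}$ is like $Q$, except that the coordinates of $Z$ in band $D$ stay equal to $\zeta$.

Each is the law of a Markov chain. Apply Lemma 2(b) to each block, with the bands other than $D$ as the perturbation. The chain rule gives
$$\mathrm{KL}(Q_{D\zeta}\,\|\,P_{D\zeta})=O(n^{-\gamma}B).$$
These two laws are therefore within $O(n^{-\gamma/4})$ in total variation.

Fix a block and its initial state. Let $p_z$ be the transition law given all the coefficients, and let $\pi$ and $\pi_{D\zeta}$ be the transition laws under $Q$ and $Q_{D\zeta}$. Then $E_\zeta\pi_{D\zeta}=\pi$. The uniform law on $[-1,1]^K$ satisfies the Poincaré inequality $\operatorname{Var}F\le E\|\nabla F\|^2$. Together with the Cauchy–Schwarz inequality, this gives
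$$E_\zeta\{\pi_{D\zeta}(y)^{1/2}-\pi(y)^{1/2}\}^2\le2\operatorname{Var}_\zeta\{\pi_{D\zeta}(y)^{1/2}\}\le\frac12E\frac{\|\nabla_Dp_Z(y)\|^2}{p_Z(y)}, \tag{B.6}$$
where $\nabla_D$ is the gradient in the coordinates of band $D$.

Now draw the states from $Q$, and draw $(D,\zeta)$ independently from the prior. Let $\rho_i$ be the ratio $\pi_{D\zeta}/\pi$ for the transition made in block $i$, and put $e_i=\rho_i^{1/2}-1$. Sum (B.6) over $y$, average over $D$, and use Lemma 2(a). Summing over the blocks gives
$$E\sum_ie_i^2\le\tau:=\frac{C\lambda B}{T\log n}.$$
Given the past and $(D,\zeta)$, the mean of $\rho_i$ is one. So the conditional mean of $e_i$ is minus half that of $e_i^2$, and orthogonality of martingale differences gives
$$EW\le2\tau^{1/2}+3\tau,\qquad W=2\Big|\sum_ie_i\Big|+2\sum_ie_i^2. \tag{B.7}$$
If every $\rho_i\ge1/4$, then $\prod_i\rho_i\ge e^{-W}$, because $\log(1+x)\ge x-x^2$ for $x\ge-1/2$.

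*Small ratios are rare.* Put $\eta=2^{-B}/n$. By Lemma 2(c), the function $\log\{p_z(y)+\eta\}$ is Lipschitz in $z$ with constant
$$2\lambda_N^{1/2}\log(e/\eta)\le n^{-\gamma/4}.$$
Averaging $p_z(y)+\eta$ over the other bands shows that $F(\zeta)=\log\{\pi_{D\zeta}(y)+\eta\}$ has the same property. The uniform law on $[-1,1]^K$ is the image of the standard normal law under a contraction. Gaussian concentration (Ledoux, 2001) therefore gives
$$Ee^{s(F-EF)}\le\exp(s^2n^{-\gamma/2}/2),\qquad s\in\mathbb R.$$
Taking $s=1$ gives $\pi(y)+\eta\le e^{EF+o(1)}$. Taking $s<0$ then gives $\pi_{D\zeta}(y)+\eta\ge\frac34\{\pi(y)+\eta\}$, except with probability $\exp(-cn^{\gamma/2})$. When $\pi(y)\ge\eta$, this implies $\pi_{D\zeta}(y)\ge\pi(y)/2$. The states with $\pi(y)<\eta$ have total probability at most $1/n$. There are $O(n^\gamma)$ blocks, so $\min_i\rho_i\ge1/4$ with probability $1-o(1)$.

*Conclusion.* Under $Q$ the output is independent of $D$, so $\hat H\notin\mathcal G_D$ with probability $1-O(1/T)$. Change measure from $Q$ to $Q_{D\zeta}$ on the event $W\le x$, using (B.7), and then pass to $P_{D\zeta}$. For every $x>0$,
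$$\mathcal E_n\ge\big(1-C\lambda^{-4/(d+4)}\big)\,e^{-x}\left\{1-\frac{2\tau^{1/2}+3\tau}x-o(1)\right\}-O(n^{-\gamma/4}). \tag{B.8}$$

If $B/(T\log n)\to0$, take $x=\tau^{1/4}$, let $n\to\infty$, and then let $\lambda\to\infty$. This gives $\mathcal E_n\to1$ in Theorems 1 and 3, with $c=\gamma/(8d)$ in Theorem 3(b).

Next fix $\lambda$ so that the first factor in (B.8) is at least $1/2$, and take $x=4\tau^{1/2}+6\tau\le2+8\tau$. Then
$$\mathcal E_n\ge c\exp\{-CB/(T\log n)\}-O(n^{-\gamma/4}).$$
This gives necessity in Theorem 3(a). In Theorem 1, if $B\le(\log n)^3$, the remainder is absorbed by the bound $\mathcal E_n\ge c\varepsilon_n(B)\ge c/\log n$ from B.2. If $B>(\log n)^3$ and $C\ge1$, the exponential term is at most $1/n$, and B.2 alone suffices. $\square$

### B.4. Proof of Lemma 2

Fix $z$ and put $\xi=(\psi_1,\dots,\psi_K)^T/(2f_z)$, taken to be zero off the supports. Let $S$ be the sum of $\xi(X_i)$ over the observations, let $Y$ be the final state, and put $\kappa=n^{(1-3\gamma)/2}$. Under $f_z$,
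$$E\xi=0,\qquad E(a^T\xi)^2\le\|a\|^2,\qquad\sum_\ell|\xi_\ell|\le\kappa.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, a sum $S'$ of at most $w$ independent copies of $\xi$ satisfies
$$\log E\exp(a^TS')\le w\|a\|^2\qquad\text{if }\max_\ell|a_\ell|\le1/\kappa. \tag{B.9}$$
Also $\nabla_z\log p_z(y)=2(\lambda/n)^{1/2}E(S\mid Y=y)$.

*Part (c).* If $\|a\|=N^{-1/2}$, Jensen's inequality and (B.9) give $\exp\{a^TE(S\mid Y=y)\}\le e/p_z(y)$. Maximise over $a$.

*Part (a).* Put $M=E(S\mid Y)$ and $J=E\|M\|^2=EM^TS$. Clearly $J\le NK$. We must show that $J\le CNB/\log n$.

Extend the sample to indices between $-2N$ and $3N$ by independent observations from $f_z$, leaving the state unchanged at the added indices. The martingale $M_t=E(M\mid X_{\le t})$ is a function of $Y_t$. For $1\le t\le3N$, and for $w$ a power of two in $[n^{1-2\gamma},n^{1-\gamma}]$, define
$$S_{tw}=\sum_{t-2w<i\le t-w}\xi(X_i),\qquad\bar S_{tw}=E(S_{tw}\mid Y_t,X_{\le t-2w}).$$
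Let $\mathcal I_{tw}$ be the mutual information between $Y_t$ and the observations in $(t-2w,t-w]$, conditional on $X_{\le t-2w}$. For fixed $t$ these windows are disjoint and adjacent, so the chain rule gives
$$\sum_w\mathcal I_{tw}\le B\log2. \tag{B.10}$$

We next show that
$$E\|\bar S_{tw}\|^2\le4w\,\mathcal I_{tw}+w/n. \tag{B.11}$$
Use the inequality $E_{P'}F\le\mathrm{KL}(P'\|P)+\log E_Pe^F$. Here $P$ is the law of the window, $P'$ is its conditional law given $(Y_t,X_{\le t-2w})$, and $F=a^TS_{tw}$, with
$$a_\ell=(2w)^{-1}\bar S_{tw,\ell}\,1\{|\bar S_{tw,\ell}|\le2w/\kappa\}.$$
By (B.9), the coordinates with $|\bar S_{tw,\ell}|\le2w/\kappa$ contribute at most $4w\,\mathcal I_{tw}$ to the left side of (B.11). For the rest, Jensen's inequality and (B.9) give $E\cosh(\bar S_{tw,\ell}/w^{1/2})\le e$. Since $w^{1/2}/\kappa\ge n^{\gamma/2}$, they contribute at most $CKw\exp(-n^{\gamma/2})\le w/n$. This proves (B.11).

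Each original observation lies in the window for exactly $w$ values of $t$. The added observations are independent of $M$, and $S_{tw}$ is independent of $M_{t-2w}$. Hence
$$wJ=\sum_tEM^TS_{tw}=\sum_tE(M_t-M_{t-2w})^T\bar S_{tw}.$$
Orthogonality of martingale differences gives $\sum_tE\|M_t-M_{t-2w}\|^2\le2wJ$. By the Cauchy–Schwarz inequality and (B.11),
$$J\le\sum_{t=1}^{3N}(8\,\mathcal I_{tw}+2/n).$$
This holds for at least $c\log n$ values of $w$. Averaging over them and using (B.10) gives $J\le CNB/\log n$.

*Part (b).* For the state $Y$ at any time, integration by parts gives
$$E\{Z_\ell\,p_Z(y)\}=\tfrac12E\{(1-Z_\ell^2)\,\partial_\ell p_Z(y)\}.$$
By the Cauchy–Schwarz inequality and part (a),
$$E\|E(Z\mid Y)\|^2\le\tfrac14E\sum_y\|\nabla p_Z(y)\|^2/p_Z(y)\le C\lambda_Nm.$$
Under the mixture, $X_i$ has conditional density $f_{\bar z}$ given $Y_{i-1}$, where $\bar z=E(Z\mid Y_{i-1})$. By data processing and the chain rule, step $i$ increases the divergence between the two laws of the state by at most
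$$E\int\frac{(f_{\bar z}-f_0)^2}{f_0}\le\frac{4\lambda}nE\|\bar z\|^2\le\frac{C\lambda}n\lambda_Nm.$$
Summing over at most $N$ steps proves (b). $\square$
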